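\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\eps{\epsilon}
\def\one{{\bf 1}}

\title{Geometric exit times for a linear slow-fast map\\ with small Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hitczenko and Medvedev model the number of spikes in a noise-induced burst by the time at which a linear slow-fast map with Gaussian coefficients leaves a quadrant. We give an elementary proof that this time is asymptotically geometric, provided the noise is nondegenerate and both its intensity $\sigma$ and the slow rate $\eps$ are small. No relation between $\sigma$ and $\eps$ is needed. The parameter equals $\sigma(\tilde c\sqrt{2\pi})^{-1}e^{-\tilde c^2/2\sigma^2}$, where $\tilde c$ is within $O(\sigma^2\log^2\sigma)$ of a constant determined by the fast equation. If the fast noise is additive, replacing $\tilde c$ by this constant causes a relative error $O(\sigma^2)$. An example shows that for a random slope the relative error need not tend to zero. The proof uses a contraction on Lipschitz functions, a symmetry between two copies of the process, and Gaussian estimates on a short time interval.
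\end{abstract}

\section{Introduction}

Weak noise can make a periodically firing neuron burst. From time to time it pushes the trajectory out of the basin of the spiking orbit, and a silent phase follows. Hitczenko and Medvedev \cite{HM} described this effect through the linearized Poincar\'e map of the orbit. In their model the length of a burst is the time $\tau$ at which the iterates leave a quadrant. Their main result \cite[Theorem 3.7]{HM} concerns nondegenerate Gaussian noise of small intensity $\sigma$ and a small slow rate $\eps$. It states that $\P(\tau=n)/\P(\tau\ge n)$ converges to a limit
\begin{equation}\label{claim}
p\approx\frac{\sigma}{c\sqrt{2\pi}}\,e^{-c^2/2\sigma^2},
\end{equation}
with $c$ independent of $\sigma$. Theorems 3.3 and 3.5 of \cite{HM} are the scalar versions, for additive noise and for a random slope. The present paper treats all three by one self-contained argument.

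Two points in \cite{HM} require correction. First, the proofs replace conditioning on survival up to time $n$ by conditioning on being in the domain at time $n$; see \cite[(3.8)]{HM} and, in the sequel, \cite[(4.7)]{HM2}. The Markov property does not justify this step, so the existence of $p$ needs another argument. Second, the constant $c$ is obtained from the mean value theorem and may depend on $\sigma$. In fact, (\ref{claim}) is false in general if $\approx$ means that the ratio tends to one. The same example disproves the formula of \cite[Theorem 3.5]{HM} as printed.

We prove that the limit exists for nondegenerate noise and all small $\sigma$ and $\eps$. We also prove that (\ref{claim}) becomes an equality when $c$ is changed by $O(\sigma^2\log^2\sigma)$. This error cannot be reduced to $o(\sigma^2)$; we do not decide whether $O(\sigma^2)$ is always possible. A true asymptotic equivalent of $p$ is the stationary one-step exit probability that \cite{HM} set out to compute. For additive fast noise we recover the formulas of \cite{HM} with their prefactor and error term.

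Rigorous results of this kind usually come from the theory of quasi-stationary distributions. Principal eigenvalues of killed kernels are used for random Poincar\'e maps in \cite{BB,BL} and for autoregressive sequences in \cite{AMZ,HKW}. In particular, \cite{HKW} gives the existence of $p$ in the scalar additive case, by compactness and a Perron--Frobenius theorem. The general criteria of \cite{BCGM,CV} apply on unbounded domains, but have long proofs. The small-noise size of the exit time is usually found separately, from a large deviation principle \cite{FW,KL}. We know of no earlier complete proof for the two-dimensional map, where the slow variable may relax at a rate much smaller than $p$.

Our proof needs no spectral theory, convergence criterion, or large deviation principle. For the fast variable, killing above a level differs from truncating at that level by a small term of rank one, so the normalized iteration is a contraction. For the full map, we compare two copies of the process through an antisymmetric function, which does not feel a constant subtracted from the kernel. The value of $p$ is then read off from $O(|\log\sigma|)$ iterations.

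Several ingredients are borrowed. Contraction of a normalized positive operator goes back to Birkhoff \cite{Bir}, and Lipschitz methods for killed chains appear in \cite{CSV}. The use of an upper and a lower Lyapunov function follows \cite{BCGM,CV}. The two-copy argument combines Doeblin's minorization with the cancellation familiar from Karlin and McGregor \cite{KM}. The number $c^2/2$ is a minimal action in the sense of \cite{FW}.

Section 2 specifies the map and the constant $c$. Section 3 contains the theorems and their proofs, first for the fast map and then for the full one. Section 4 gives the counterexample.

\section{The model}

\subsection{The linearized Poincar\'e map}

Fix $\mu\in(0,1)$, $a\in\R$, and $h_1,h_2>0$. For $\sigma,\eps\in(0,1)$ and $\lambda=1-\eps$, let $\Theta_n=(\xi_n,\eta_n)$ solve
\begin{align}
\xi_n&=\mu(1+\sigma r_{1,n})\xi_{n-1}+\sigma r_{2,n},\label{fast}\\
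\eta_n&=\lambda\eta_{n-1}+\eps(a\xi_{n-1}+\sigma r_{3,n}).\label{slow}
\end{align}
The vectors $(r_{1,n},r_{2,n},r_{3,n})$ are independent copies of a centered normal vector $(r_1,r_2,r_3)$ with a fixed covariance matrix $\Sigma$. We assume:
\begin{description}
\item[(ND)] Either $\Sigma$ is nonsingular, or $r_1=0$ and $(r_2,r_3)$ has a nonsingular covariance matrix.
\end{description}
The first alternative is the setting of \cite{HM}, where normal vectors are defined by their densities. The second covers additive noise. With $B=(-\infty,h_1]\times(-\infty,h_2]$, the exit times are
$$
\tau_\xi=\inf\{n\ge1:\xi_n>h_1\},\qquad \tau=\inf\{n\ge1:\Theta_n\notin B\}.
$$
A subscript on $\P$ or $\E$ indicates the initial point or law.

Write $r_{i,n}=e_i\cdot g_n$, where $e_i\in\R^3$ and the $g_n$ are independent standard normal vectors. Put $v(x)=\mu xe_1+e_2$. By (ND), $|v(x)|\ge s_0>0$ for all $x$, and $v(x)$ and $e_3$ are linearly independent. Hence $\Theta_n$ has a continuous, strictly positive transition density $d(\cdot,\cdot)$.

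If $\gamma:=\mu\E|1+\sigma r_1|<1$, then, with the noise indexed by all integers, the series
\begin{equation}\label{stat}
X_n=\sigma\sum_{j\ge0}r_{2,n-j}\prod_{i=0}^{j-1}\mu(1+\sigma r_{1,n-i})
\end{equation}
converges in $L^1$ and is a stationary solution of (\ref{fast}).

\subsection{The controlled map}

Replacing $\sigma g_j$ in (\ref{fast}) by a vector $z_j\in\R^3$ gives
\begin{equation}\label{control}
x_j=\mu(1+e_1\cdot z_j)x_{j-1}+e_2\cdot z_j=\mu x_{j-1}+v(x_{j-1})\cdot z_j .
\end{equation}
We call $z=(z_1,\dots,z_n)$ a control and denote its Euclidean norm by $|z|$. Define
\begin{equation}\label{defc}
c=\inf\{|z|:\ n\ge1,\ x_0=0,\ x_n>h_1\}\le h_1/|e_2|.
\end{equation}
This number depends only on $h_1$, $\mu$, and the covariance of $(r_1,r_2)$.

Dividing $\xi$ by $h_1$ and $\eta$ by $h_2$ changes only $a$ and $\Sigma$, and preserves $c$. In all lemmas and proofs we therefore take $h_1=h_2=1$ and write $I=(-\infty,1]$.

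\section{The randomly perturbed maps}

\subsection{Asymptotically geometric random variables}

\begin{df}[\cite{HM}]
A positive integer-valued random variable $Y$ is asymptotically geometric with parameter $p\in(0,1)$ if $\P(Y=n)/\P(Y\ge n)\to p$.
\end{df}

An equivalent condition is $\P(Y>n+1)/\P(Y>n)\to1-p$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. We use the classical facts that $e^{u^2/2}\bar\Phi(u)$ decreases and that
\begin{equation}\label{mills}
\bar\Phi(u)=\frac{e^{-u^2/2}}{u\sqrt{2\pi}}\left(1+O(u^{-2})\right),\qquad u\to\infty.
\end{equation}

\subsection{The fast map}

We begin with \cite[Theorem 3.3]{HM}, in a form that is uniform in the slope.

\begin{thm}\label{additive}
Let $r_1=0$ and $\E r_2^2=1$. Put $\beta^2=\sigma^2/(1-\mu^2)$ and $t=(1-\mu)h_1/\sigma$. If $t$ exceeds an absolute constant, then for every initial point $\tau_\xi$ is asymptotically geometric with parameter
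$$
p_\xi=\bar\Phi(h_1/\beta)\left(1+O(te^{-t^2/2})\right)
=\frac{\beta\,e^{-h_1^2/2\beta^2}}{\sqrt{2\pi}\,h_1\Phi(h_1/\beta)}\left(1+O(t^{-2})\right).
$$
The implied constants are absolute.
\end{thm}

The proof rests on a lemma that also allows a random slope. Let $L(f)$ be the Lipschitz constant of a function $f$ on $I$, and set
$$
Kf(x)=\E_x[f(\xi_1);\,\xi_1\le1],\quad q(x)=\P_x(\xi_1>1),\quad \ell=L(q),\quad b=\sigma\E|r_2|.
$$

\begin{lem}\label{contraction}
Suppose $\ell+b\le(1-\gamma)/4$, and put $\delta=4\ell/(1-\gamma)\le1$. There are $\rho\in[1-2b,1)$ and a positive continuous function $\phi$ on $I$ such that
\begin{equation}\label{eigen}
K\phi(x)=\rho\phi(x),\qquad |\phi(x)-1|\le\delta|x|,\qquad x\in I.
\end{equation}
For every initial point, $\tau_\xi$ is asymptotically geometric with parameter $p_\xi=1-\rho$. With $\phi$ extended by zero to $(1,\infty)$,
\begin{equation}\label{flux}
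p_\xi\,\E\phi(X_0)=\E[\phi(X_1);\,X_0>1].
\end{equation}
\end{lem}

\begin{proof}[Proof (Lemma \ref{contraction})]
Killing and truncation are related by
$$
Kf(x)=\E_xf(\min\{\xi_1,1\})-f(1)q(x).
$$
The first term has Lipschitz constant at most $\gamma L(f)$. Also, $q(0)\le\E_0|\xi_1|=b$. Thus, with $\|f\|=|f(0)|+L(f)$,
\begin{equation}\label{lip}
L(Kf)\le\gamma L(f)+\ell\|f\|,\qquad |Kf(0)-f(0)|\le b\|f\|.
\end{equation}
The set $\mathcal F=\{f\ge0:\ f(0)=1,\ L(f)\le1\}$ is complete in the metric $L(f-\tilde f)$. Define $Tf=Kf/Kf(0)$ on it. By (\ref{lip}), $Kf(0)\ge1-2b$ and $L(Tf)\le(\gamma+2\ell)/(1-2b)\le1$, so $T$ maps $\mathcal F$ into itself. For $\psi=f-\tilde f$ we have $\psi(0)=0$ and
$$
Tf-T\tilde f=\frac{K\psi-K\psi(0)\,T\tilde f}{Kf(0)},\qquad
L(Tf-T\tilde f)\le\frac{\gamma+\ell+b}{1-2b}\,L(\psi).
$$
Hence $T$ is a contraction, and $f_n=T^n1$ converges to its fixed point $\phi$. We get $K\phi=\rho\phi$ with $\rho=K\phi(0)\ge1-2b$. The function $\phi$ is positive because $\xi_1$ has a positive density. By (\ref{lip}), $(\rho-\gamma)L(\phi)\le2\ell$, which gives (\ref{eigen}).

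For every real $x$,
$$
\frac{\P_x(\tau_\xi>n+2)}{\P_x(\tau_\xi>n+1)}=Kf_n(0)\,\frac{Kf_{n+1}(x)}{Kf_n(x)}\longrightarrow\rho,
$$
since $Kf_n(x)\to K\phi(x)>0$. Finally, subtracting $\E[\phi(X_1);X_0\le1]=\rho\,\E\phi(X_0)$ from $\E\phi(X_1)=\E\phi(X_0)$ gives (\ref{flux}). Its right side is positive, so $\rho<1$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{additive})]
Replace $\sigma$ by $\sigma/h_1$ to make $h_1=1$. Here $\gamma=\mu$ and $q(x)=\bar\Phi((1-\mu x)/\sigma)$, so $b\le(1-\mu)/t$ and $\ell\le(1-\mu)te^{-t^2/2}$. For large $t$ the lemma applies with $\delta\le4te^{-t^2/2}$.

The variable $X_0$ is $N(0,\beta^2)$ with $\beta\le1/t$. Therefore $\E\phi(X_0)=1+O(te^{-t^2/2})$ and $\E[|X_1|;X_0>1]=O(\bar\Phi(1/\beta))$. Moreover,
$$
\P(X_0>1,X_1>1)\le\P(X_0+X_1>2)=\bar\Phi\big(\sqrt{\beta^{-2}+t^2}\big)\le e^{-t^2/2}\,\bar\Phi(1/\beta).
$$
By (\ref{eigen}), the right side of (\ref{flux}) is $\bar\Phi(1/\beta)(1+O(te^{-t^2/2}))$. This proves the first formula, and (\ref{mills}) gives the second.
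\end{proof}

\subsection{The two-dimensional map}

From now on, the positive constants $C,\kappa$ and those implied by $O(\cdot)$ depend only on $\mu,a,h_1,h_2,\Sigma$. They may change from line to line.

\begin{thm}\label{main}
Assume {\rm(ND)}. Then $c>0$, and there are $\sigma_0,\eps_0>0$ such that for all $\sigma<\sigma_0$, all $\eps<\eps_0$, and every initial point, $\tau$ is asymptotically geometric. Its parameter satisfies
\begin{align}
p&=\frac{\sigma}{\tilde c\sqrt{2\pi}}\,e^{-\tilde c^2/2\sigma^2},\qquad \tilde c=c+O(\sigma^2\log^2\sigma),\label{pa}\\
p&=\P(X_1>h_1\mid X_0\le h_1)\left(1+O(e^{-\kappa/\sigma^2})\right).\label{pb}
\end{align}
The same conclusions hold for $\tau_\xi$ and its parameter $p_\xi$. If $r_1=0$, the two sides of (\ref{claim}) have ratio $1+O(\sigma^2)$.
\end{thm}

Throughout the proof $\sigma$ and $\eps$ are small. The $L^k$ norms of a fixed normal variable are $O(\sqrt k)$, so we can fix $\theta>0$ such that
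\begin{equation}\label{moment}
\|\mu(1+\sigma r_1)\|_k+\|\sigma r_2\|_k\le\omega:=\frac{1+\mu}2,\qquad k:=\frac{\theta}{\sigma^2}\ge2.
\end{equation}
In particular, $\gamma\le\omega$, and $\|X_0\|_k\le1$ by (\ref{stat}). Next,
\begin{equation}\label{defu}
q(x)=\bar\Phi(u(x)/\sigma),\qquad u(x)=(1-\mu x)/|v(x)|.
\end{equation}
On $I$, the function $u$ is bounded below by some $u_0>0$, and $u'/u$ is bounded. Hence $\ell\le C\sup_{y\ge u_0/\sigma}ye^{-y^2/2}$. So Lemma \ref{contraction} applies, with $\rho=1-O(\sigma)$ and $\delta\le e^{-\kappa/\sigma^2}$.

Of the next two lemmas, the first gives the existence of $p$ and the second determines its size.

\begin{lem}\label{limit}
For every initial point, the law $\nu_n$ of $\Theta_n$ given $\tau>n$ converges in total variation to a law $\nu$ on $B$. The time $\tau$ is asymptotically geometric with a parameter $p<1/2$, and
\begin{equation}\label{qsd}
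\P_\nu(\Theta_j\in\cdot\,,\ \tau>j)=(1-p)^j\nu\quad(j\ge0),\qquad \E_\nu|\xi_0|^k\le1.
\end{equation}
\end{lem}

\begin{proof}[Proof (Lemma \ref{limit})]
\emph{1. A surviving path spends most of its time in a compact set.}
Let $K$ act on functions on $I\times\R$ by $KF=\E_{(\xi,\eta)}[F(\Theta_1);\xi_1\le1]$. Put $w=|\xi|+\xi^2$ and $\phi=\phi(\xi)$. From (\ref{fast}), (\ref{slow}), and $\phi\le1+|\xi|$,
$$
K(\phi|\eta|)\le\rho\lambda\phi|\eta|+C_1\eps(w+\sigma),\qquad Kw\le(\mu+C\sigma)w+C\sigma.
$$
Fix $D$ with $C_1+D\mu<D\omega$, and take $\eps\le1-\omega$, so that $\lambda\ge\omega$. Bound the constant terms above using $1\le\phi+w$. For small $\sigma$, uniformly in $\eps$, we obtain
\begin{equation}\label{drift}
KV\le\rho(\lambda V+\alpha\phi),\qquad\text{where }\ V=\phi|\eta|+D\eps w,\quad \alpha=\eps/40.
\end{equation}
The set $S=\{(\xi,\eta)\in I\times\R:V\le\phi\}$ is a compact subset of $B$. Let $N_n$ count the times $1\le j\le n$ with $\Theta_j\notin S$. Below, $C_*$ denotes constants that may depend on anything except $n$.

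The function $G=(\phi-V)^+$ is bounded, is positive near the origin, and vanishes outside $S$. By (\ref{drift}), on $B$ we have $\E_{(\xi,\eta)}[G(\Theta_1);\tau>1]=KG\ge\rho(1-\alpha)G$. Iterating from time $1$ gives
\begin{equation}\label{lower}
\P(\tau>n)\ge C_*^{-1}\rho^ne^{-2\alpha n}.
\end{equation}
The function $W=\phi+V$ is at least $\min\{1,D\eps\}$, and $V>W/2$ outside $S$. By (\ref{drift}) again,
$$
KW\le\rho(W+\alpha\phi-\eps V)\le\rho W\exp\left(\alpha-\tfrac\eps2\one_{S^c}\right).
$$
Iteration gives $\E[e^{\eps N_n/2};\tau>n]\le C_*\rho^ne^{\alpha n}$. Since $\eps/10=4\alpha$, Markov's inequality and (\ref{lower}) yield
\begin{equation}\label{visits}
\P(N_n>n/5\mid\tau>n)\le C_*e^{-\alpha n}.
\end{equation}

\emph{2. Comparison of two copies.}
Let primes refer to an independent copy of the process. Put $Z_j=(\Theta_j,\Theta'_{j+1})$ and $\Omega_n=\{\tau>n,\ \tau'>n+1\}$. For a Borel set $\Gamma\subset B$, let $H(x,y)=\one_\Gamma(x)-\one_\Gamma(y)$. Then
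$$
\big(\nu_n(\Gamma)-\nu_{n+1}(\Gamma)\big)\P(\Omega_n)=\E[H(Z_n);\Omega_n]=\E[(U^{n-1}H)(Z_1);\Omega_1],
$$
where $U$ is the integral operator on $B\times B$ with kernel $d(x,x')d(y,y')$. When all four points lie in $S$, this kernel lies between two constants $0<d_-<d_+$.

Subtract $d_-$ from the kernel on $S^4$. This does not change $U^{n-1}H$, because every $U^jH$ is antisymmetric and so has integral zero over $S\times S$. On the other hand, it multiplies the weight of each path by a factor between $0$ and $(1-d_-/d_+)^J$, where
$$
J=\#\{1\le j<n:\ Z_j,Z_{j+1}\in S\times S\}\ge n-1-2N_n-2N'_{n+1}.
$$
As $|H|\le1$, it follows from (\ref{visits}) that
$$
\sup_\Gamma|\nu_n(\Gamma)-\nu_{n+1}(\Gamma)|\le\E\big[(1-d_-/d_+)^J\mid\Omega_n\big]\le(1-d_-/d_+)^{n/5-2}+C_*e^{-\alpha n}.
$$
The bound is summable, so $\nu_n$ converges in total variation to a law $\nu$.

\emph{3. Properties of the limit.}
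We have
$$
p_n:=\P(\tau=n+1\mid\tau>n)=\P_{\nu_n}(\tau=1)\longrightarrow p:=\P_\nu(\tau=1)>0.
$$
By (\ref{lower}), $1-p\ge\rho e^{-2\alpha}>1/2$. Passing to the limit in $\P_{\nu_n}(\Theta_1\in\cdot\,,\tau>1)=(1-p_n)\nu_{n+1}$ and iterating gives the first part of (\ref{qsd}). By the same identity and (\ref{moment}), the finite numbers $M_n=(\E_{\nu_n}|\xi_0|^k)^{1/k}$ satisfy $M_{n+1}\le2^{1/k}\omega\max\{1,M_n\}$ for large $n$. Since $2^{1/k}\omega<1$ for small $\sigma$, eventually $M_n\le1$. This bound passes to $\nu$.
\end{proof}

\begin{lem}\label{window}
The constant $c$ is positive. Let $m$ be the least integer with $\omega^m\le\sigma^2$. If $\Theta_0$ is independent of $g_1,g_2,\dots$, with $\|\xi_0\|_k\le1$ and $\eta_0\le1$, then
$$
\log\P(\xi_m>1)=-\frac{c^2}{2\sigma^2}+O(\log^2\sigma),\qquad \P(\eta_m>1)\le e^{-2c^2/\sigma^2}.
$$
\end{lem}

\begin{proof}[Proof (Lemma \ref{window})]
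Consider controls of any length with $|z|\le A:=2c+1$. By the Cauchy--Schwarz inequality, a product of $l$ consecutive slopes in (\ref{control}) has modulus at most $\mu^le^{|e_1|A\sqrt l}\le C\omega^l$. Therefore
\begin{equation}\label{energy}
|x_j|\le C\omega^j|x_0|+C\sum_{i\le j}\omega^{j-i}|z_i|,\qquad \sum_jx_j^2\le C(x_0^2+|z|^2).
\end{equation}
In particular, $c>0$. Fix $R$ so that all these paths started at $0$ stay in $[-R,R]$, and so that $R^{-\theta}\le e^{-3c^2}$. The difference of two paths satisfies
$$
x_j-x_j'=\mu(1+e_1\cdot z_j)(x_{j-1}-x'_{j-1})+v(x'_{j-1})\cdot(z_j-z_j').
$$
Hence, for $|x_0|,|x_0'|\le R$ and $|z|,|z'|\le A$,
\begin{equation}\label{stable}
|x_m-x_m'|\le C(\sigma^2+|z-z'|).
\end{equation}
Note also that moving $z_m$ a distance $y$ in the direction $v(x_{m-1})$ raises $x_m$ by at least $s_0y$. We call this a push of size $y$.

The path $\xi_j$ is driven by the control $\zeta=\sigma(g_1,\dots,g_m)$. Markov's inequality for $\exp\{(1-\sigma^2)|\zeta|^2/2\sigma^2\}$ gives
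\begin{equation}\label{chi}
\P(|\zeta|\ge y)\le\sigma^{-3m}e^{-(1-\sigma^2)y^2/2\sigma^2},\qquad y\ge0.
\end{equation}
Here $m=O(|\log\sigma|)$. Also $\P(|\xi_0|>R)\le R^{-k}\le e^{-3c^2/\sigma^2}$. So the event $\mathcal G=\{|\xi_0|\le R,\ |\zeta|\le A\}$ fails with probability at most $e^{-2c^2/\sigma^2}$.

\emph{Upper bound for $\xi_m$.} Suppose $\mathcal G$ occurs and $\xi_m>1$. By (\ref{stable}), $\zeta$ steers $0$ above $1-C\sigma^2$. After a push of size $O(\sigma^2)$ it steers $0$ above $1$. Thus $|\zeta|\ge c-C\sigma^2$, and (\ref{chi}) gives the required bound.

\emph{Lower bound for $\xi_m$.} Take a control of norm at most $c+\sigma^2$ that steers $0$ above $1$. Prefix zeros, if necessary, to make its length at least $m$. Its last $m$ entries steer a point of $[-R,R]$ above $1$. By (\ref{stable}), a push of size $O(\sigma^2)$ turns them into a control $z^*$, with $|z^*|\le c+C\sigma^2$, such that $\xi_m>1$ whenever $|\xi_0|\le R$ and $|\zeta-z^*|\le\sigma^2$. This ball contains a cube of side $\sigma^2/m$, on which the density of $\zeta$ is at least $C^{-1}e^{-c^2/2\sigma^2}$. So $\P(\xi_m>1)\ge C^{-1}(\sigma^2/m)^{3m}e^{-c^2/2\sigma^2}$, as required.

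\emph{The slow variable.} On $\mathcal G$, the inputs $y_j=a\xi_{j-1}+\sigma r_{3,j}$ satisfy $\sum_{j\le m}y_j^2\le C_2$ by (\ref{energy}). Using $y_j\le(1+y_j^2)/2$, we get
$$
\eta_m\le\lambda^m+\eps\sum_{j=1}^m\lambda^{m-j}y_j\le1-\frac\eps2\Big(\sum_{j=0}^{m-1}\lambda^j-C_2\Big).
$$
The last sum exceeds $C_2$ once $\eps$ is small and $m$ is large. Then $\eta_m\le1$ on $\mathcal G$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{main})]
Both exit times are asymptotically geometric by Lemmas \ref{contraction} and \ref{limit}. By (\ref{qsd}), Lemma \ref{window} applies under $\P_\nu$, and $\tau$ is exactly geometric under this law. Hence
$$
p(1-p)^{m-1}\le\P_\nu(\xi_m>1)+\P_\nu(\eta_m>1),\qquad \P_\nu(\xi_m>1)\le\P_\nu(\tau\le m)\le mp.
$$
Since $p<1/2$, we obtain $\log p=-c^2/2\sigma^2+O(\log^2\sigma)$. Solving the first equation in (\ref{pa}) for $\tilde c>0$ now gives the second.

To compare $p$ with $p_\xi$, subtract $\E_\nu[\phi(\xi_1);\eta_1\le1]=(1-p)\E_\nu\phi(\xi_0)$ from $\E_\nu\phi(\xi_1)=\rho\,\E_\nu\phi(\xi_0)$. By the Cauchy--Schwarz inequality,
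$$
0\le(p-p_\xi)\,\E_\nu\phi(\xi_0)=\E_\nu[\phi(\xi_1);\eta_1>1]\le2\,\P_\nu(\eta_1>1)^{1/2}.
$$
Here $\E_\nu\phi(\xi_0)\ge1-\delta$, and $(1-p)^{m-1}\P_\nu(\eta_1>1)\le\P_\nu(\eta_m>1)$ by (\ref{qsd}). Thus $p-p_\xi=O(2^me^{-c^2/\sigma^2})$, and
\begin{equation}\label{same}
p=p_\xi\left(1+O(e^{-\kappa/\sigma^2})\right).
\end{equation}
This gives (\ref{pa}) for $p_\xi$. If $r_1=0$, then $c=\sqrt{1-\mu^2}/|e_2|$ by (\ref{defc}). The last assertion of the theorem then follows from (\ref{same}) and Theorem \ref{additive}, applied with noise intensity $\sigma|e_2|$.

It remains to prove (\ref{pb}). By stationarity, $Q:=\P(X_0\le1<X_1)=\P(X_1\le1<X_0)$. From (\ref{eigen}), (\ref{flux}), and $\|X_1\|_k\le1$,
$$
|p_\xi\,\E\phi(X_0)-Q|\le\delta\,\E[|X_1|;X_1\le1<X_0]\le\delta R\,(Q+R^{-k}),
$$
with $R$ as in the last proof, so that $R^{-k}\le p_\xi$. Lemma \ref{window} with $\Theta_0=(X_0,0)$ shows that $\P(X_0\le1)=1+O(e^{-\kappa/\sigma^2})$. By (\ref{eigen}), the same holds for $\E\phi(X_0)$. This proves (\ref{pb}) for $p_\xi$, and (\ref{same}) transfers it to $p$.
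\end{proof}

\section{An example}

We show that $\tilde c$ in (\ref{pa}) cannot in general be replaced by a constant. Take $\mu=1/5$, $h_1=h_2=1$, any $a$, and
$$
e_1=(-1,1,0),\qquad e_2=(1,0,0),\qquad e_3=(0,0,1).
$$
Then $\Sigma$ is nonsingular, $|v(x)|^2=(1-\mu x)^2+(\mu x)^2\ge1/2$, and (\ref{defu}) becomes
$$
u(x)=\Big(1+\frac{x^2}{(5-x)^2}\Big)^{-1/2},\qquad x\le1.
$$

First we check that $c=1$. By (\ref{defc}), $c\le1$. Suppose a control with $|z|\le1$ steers $0$ above $1$, for the first time at step $n$. All slopes have modulus at most $(1+\sqrt2)/5<1/2$. So $|x_{n-1}|\le2y$, where $y=(\sum_{j<n}|z_j|^2)^{1/2}$. The last step requires
$$
|z_n|^2>u(x_{n-1})^2\ge1-x_{n-1}^2/16\ge1-y^2/4.
$$
Then $|z|^2>1$, a contradiction.

Next, $p\ge\E_\nu q(\xi_0)$, and $q\ge\bar\Phi(1/\sigma)$ on $I$. For $x\in I$ with $|x|\ge\sigma$, (\ref{mills}) gives the better bound
$$
q(x)\ge\bar\Phi\big(\sigma^{-1}(1+\sigma^2/36)^{-1/2}\big)=(e^{1/72}+o(1))\,\bar\Phi(1/\sigma).
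$$
Given $\xi_0$, the variable $\xi_1$ is normal with variance at least $\sigma^2/2$. By (\ref{qsd}),
$$
(1-p)\,\P_\nu(|\xi_0|<\sigma)\le\P_\nu(|\xi_1|<\sigma)\le2\Phi(\sqrt2)-1<0.9.
$$
Consequently, uniformly in small $\eps$,
$$
\liminf_{\sigma\to0}\frac{p}{\bar\Phi(1/\sigma)}\ge1+\frac{e^{1/72}-1}{10}>1.
$$
If the ratio of the two sides of (\ref{claim}) tended to one for some constant, (\ref{pa}) would force that constant to be $1$. The last inequality excludes this. By (\ref{same}), the same is true for $p_\xi$. In particular, the error in (\ref{pa}) cannot be improved to $o(\sigma^2)$.

\end{document}
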